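# Unimodal Certificates Compose: Joint Robustness at Additive Encoder Cost via Crossed Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies joint attacks on a multimodal classifier by estimating one clean probability and applying a joint Neyman–Pearson bound. We show that this route forces every encoder to run roughly as many times as the *product* of the unimodal sample sizes, and we prove that the product is unnecessary. Our main result is a composition theorem. Arbitrary non-adaptive estimators of unimodal worst-case values combine, as black boxes, into an estimator of the joint worst-case value. Their errors add, and each encoder pays only a polylogarithmic overhead. The theorem makes no assumption on the individual noise kernels, the individual threat models or the fusion rule. For Neyman–Pearson certificates we also give an explicit procedure, based on sorting, that matches the hybrid certificate computed from the *exact* clean probability. For token and Gaussian smoothing, its number of calls has the optimal exponent for every module of the classifier simultaneously. With $m$ attacked sensors, the cost per encoder falls from exponential in $m$ to $m^{2+o(1)}$.

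## 1 Introduction

Randomized smoothing (RS) turns evaluations of a classifier on noisy inputs into a robustness guarantee (Cohen et al., 2019; Lee et al., 2019). Delattre et al. (2026) extend it to adversaries that edit text and perturb an image at the same time. They observe that the joint Neyman–Pearson (NP) region is not a product of unimodal regions, and conclude that unimodal certificates do not compose. Their hybrid certificate therefore bounds the clean probability $p_A$ under joint noise and solves a single joint NP problem. They identify the number of model evaluations as its main practical cost.

These two difficulties are related. Let $I_i$ be the Kullback–Leibler divergence that an attack creates in modality $i$. Certifying that modality alone takes about $e^{I_i}$ samples, while the hybrid certificate takes about $e^{I_1+I_2}$. Two budgets that are affordable separately can be out of reach together.

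Multimodal classifiers often have the form
$$f(z)=h\big(e_1(z_1),\dots,e_m(z_m)\big),$$
where the encoders $e_i$ include denoisers and large pretrained networks. We can encode $N_i$ noisy copies of each modality and evaluate $h$ on all combinations. At first sight this does not help: in the worst case, a grid with $N_1$ rows bounds $p_A$ no better than $N_1$ independent samples do.

The key observation is that a joint certificate does not need a bound on $p_A$. An attack changes the noise law of each modality, but it leaves the modalities independent. About $e^{I_i}$ clean draws contain one that is typical of a given attack on modality $i$, and the grid contains the combination of these draws. The errors that the grid misses, such as a rare bad row, are errors that no product of attacks can exploit. Our contributions are the following.

- **A general composition theorem.** In Section 4.1 we show that any non-adaptive estimators of unimodal worst-case values compose with additive error and polylogarithmic overhead. This covers estimators of the true worst case as well as the NP relaxation. We also show that non-adaptivity is necessary.
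- **An explicit crossed NP certificate.** In Section 4.2 we give a finite-sample certificate that matches the hybrid one up to any prescribed error. It uses about $\sum_i e^{I_i}$ encoder calls in place of $\prod_i e^{I_i}$.
- **Matching lower bounds.** A module that reads the modalities in $S$ needs about $\exp(\sum_{i\in S}I_i)$ calls, even from an adaptive algorithm (Section 5). Any method that passes through a confidence bound on $p_A$ pays the full product in every module (Section 3).

## 2 Related Works

**Multimodal Certified Robustness.** The hybrid certificate of Delattre et al. (2026) is our baseline. It is a tensor product of trade-off functions in the sense of Dong et al. (2022), and it is optimal when only $p_A$ is known. MMCert (Wang et al., 2024) also passes through clean class probabilities. Horváth et al. (2022) certify categorical and numerical features jointly, without sampling, for decision stump ensembles. We allow arbitrary black-box encoders.

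**Cheaper and Tighter Smoothing.** Existing reductions in cost reuse computation across prompts (Nirala et al., 2024), trade radius for samples (Seferis et al., 2025), or replace pointwise guarantees by marginal ones (Zargarbashi et al., 2026). Higher-order certificates (Mohapatra et al., 2020) and double sampling (Li et al., 2022) use statistics beyond $p_A$ within one modality. Kumar et al. (2020) certify a real-valued score from a confidence band for its distribution, following Anderson (1969). Their construction is the unimodal building block of Section 4.2.

**Product-Form Monte Carlo.** Averaging over all combinations of marginal samples reduces variance for a known target distribution (Aitchison, 2019; Kuntz et al., 2022). The scale $e^{\mathrm{KL}}$ is the sample size of importance sampling (Chatterjee and Diaconis, 2018). In certification, the target is unknown and is chosen by an adversary.

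**Subsampling and Sparse Strategies.** Our main proof uses sparse approximations of mixed strategies (Althöfer, 1994; Lipton et al., 2003). Its closest relatives are the subsampling theorems for dense constraint problems (Alon et al., 2003) and free games (Aaronson et al., 2014). Those theorems concern explicit strategy sets. Here the sets are arbitrary and are accessible only through their unimodal estimators.

## 3 From Clean Probabilities to Joint Certificates: What Breaks in Monte Carlo

**Setting.** Fix an input with $m$ modalities, smoothed independently. Modality $i$ has a standard Borel space $\mathcal Z_i$, a clean noise law $P_i$, and a set $\mathcal Q_i$ of noise laws at its admissible perturbations. The base classifier $f:\prod_i\mathcal Z_i\to[0,1]$ is measurable. We write $\rho(s)=\int s\,d\rho$ and $f(\rho_1,\dots,\rho_m)=\int f\,d(\rho_1\otimes\dots\otimes\rho_m)$.

For nonempty classes $\mathcal R_i$ of sub-probability measures, define
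$$V(f;\mathcal R)=\inf_{R_1\in\mathcal R_1,\dots,R_m\in\mathcal R_m}f(R_1,\dots,R_m).$$
The clean value is $p_A=f(P_1,\dots,P_m)$, and the true worst-case value is $p_{\rm adv}=V(f;\mathcal Q)$. A prediction is certified when a lower confidence bound on $p_{\rm adv}$ exceeds a threshold $\tau\in(0,1)$.

**Neyman–Pearson Curves.** An NP curve for modality $i$ is a continuous, convex, nondecreasing $\varphi_i:[0,1]\to[0,1]$ with $\varphi_i(0)=0$ such that $\mathcal Q_i$ is contained in
$$\mathcal N_i=\{R\text{ sub-probability}:\ R(A)\ge\varphi_i(P_i(A))\text{ for all measurable }A\}.$$
For nonempty $S\subseteq[m]$, let $d\varphi_S=\prod_{i\in S}\varphi_i'(u_i)\,du_i$ on $[0,1]^S$, and set
$$H_S(p)=\min\Big\{\int g\,d\varphi_S:\ 0\le g\le1,\ \int g\,du=p\Big\}.$$
This function is continuous, convex and nondecreasing, and $H_{\{i\}}=\varphi_i$. Write $H=H_{[m]}$. When each $\varphi_i'$ is the clean quantile function of the worst-case likelihood ratio, $H(p_A)$ is the hybrid certificate of Delattre et al. (2026).

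**Sample Sizes.** Define
$$K_S(\eta)=\min\{K\ge1:\ H_S(1)-H_S(1-1/K)\le\eta\},\qquad K_i=K_{\{i\}}.$$
At fixed confidence, $N$ unanimous votes give a Clopper–Pearson bound of $1-\Theta(1/N)$. So when $H_S(1)=1$, the usual procedure needs order $K_S(1-\tau)$ samples even to certify $f\equiv1$.

**Standard Kernels.** Our upper bounds hold for all kernels. For lower bounds and explicit rates, each modality is of one of the following two types, with its exact NP curve.

- *Image.* The noise is $\mathcal N(0,\sigma^2I_D)$ and the attack has $\ell_2$ norm at most $\epsilon>0$. Then $\varphi_i(u)=\Phi(\Phi^{-1}(u)-\epsilon/\sigma)$ and $I_i=\epsilon^2/(2\sigma^2)$.
- *Text.* Each of $L$ tokens is replaced, with probability $0<\beta<1-1/v$, by a uniform other token from a vocabulary of size $v$. The attack replaces at most $d\ge1$ tokens. The curve is that of any attack on exactly $d$ tokens (Lee et al., 2019), and
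$$I_i=d\Big(1-\beta-\frac{\beta}{v-1}\Big)\log\frac{(1-\beta)(v-1)}{\beta}.$$

For these kernels, every $H_S$ is an increasing bijection of $[0,1]$. Put $I_S=\sum_{i\in S}I_i$. The next statement is a form of Stein's lemma.

**Proposition 3.1 (Sample sizes multiply).** *For standard kernels and fixed $\eta\in(0,1)$, $\beta$ and $v$,*
$$\log K_S(\eta)=I_S+O\big(1+\sqrt{I_S}\big).$$

**Why Estimating $p_A$ Is Expensive.** To isolate one module that reads the modalities in $S$, consider $f(z)=e(z_S)$ for a black-box binary function $e$. This is a pipeline whose other modules pass on the verdict of $e$. An algorithm may call $e$ adaptively at arbitrary points. In the lower bounds, $o(1)$ refers to $L,D\to\infty$ with all other parameters fixed.

**Proposition 3.2 (Every encoder pays the product).** *Consider standard kernels. Suppose an algorithm makes at most $n$ calls and returns $\hat p$ with $\mathbb P(\hat p\le p_A)\ge3/4$ for every $e$. If $\mathbb P(H(\hat p)>\tau)\ge3/4$ when $e\equiv1$, then*
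$$n\ge\big(\tfrac12-o(1)\big)K_{[m]}(1-\tau),$$
*even if $S$ is a single modality.*

The proofs are in Appendix A.4. No caching scheme or better interval for $p_A$ can therefore remove the product.

## 4 Crossed Randomized Smoothing

A *crossed procedure of size $(n_1,\dots,n_m)$* draws $n_i$ points of $\mathcal Z_i$, independently of $f$, and reads $f$ only on their product grid. It calls each encoder $e_i$ at most $n_i$ times. More generally, it calls a module that reads $S$ at most $\prod_{i\in S}n_i$ times. The smoothed classifier being certified is unchanged.

### 4.1 The Composition Theorem

An *$(N,\eta)$-certifier* for a class $\mathcal R$ on $\mathcal Z$ draws a random seed, which determines $N$ points of $\mathcal Z$. The points may be arbitrarily correlated. From the seed and the values of a function $s$ at these points, it computes a number $C(s)$. We require that, for every measurable $s:\mathcal Z\to[0,1]$,
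$$\mathbb P\Big(\inf_{R\in\mathcal R}R(s)-\eta\ \le\ C(s)\ \le\ \inf_{R\in\mathcal R}R(s)\Big)\ge\frac78 .$$

**Theorem 4.1 (Composition of certifiers).** *Let $\mathcal R_1,\dots,\mathcal R_m$ be arbitrary nonempty classes of sub-probability measures, and suppose that $\mathcal R_i$ has an $(N_i,\eta_i)$-certifier. For $\alpha,\xi\in(0,1)$, set*
$$\Lambda=\sum_j\log N_j+m\log\frac{2m}{\xi}+\log\frac1\alpha .$$
*There is a crossed procedure of size*
$$n_i=O\big(N_i\,m^4\Lambda^3/\xi^4\big)$$
*whose output satisfies, for every $f$, with probability at least $1-\alpha$,*
$$V(f;\mathcal R)-2\sum_i\eta_i-\xi\ \le\ \widehat V\ \le\ V(f;\mathcal R).$$
*The implied constant is absolute. The procedure uses the certifiers as black boxes and needs no other knowledge of the classes.*

The proof is in Appendix A.1. The procedure uses $\delta=\xi/(13m)$ and integers $k=O(\Lambda/\delta^2)$ and $T=O(k\Lambda)$.

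1. **Draw pools.** Let $\bar P_i$ be the law of a uniformly chosen query point of certifier $i$. Draw $8kTN_i$ independent points from $\bar P_i$. Call a measure *sparse* if it puts mass $1/k$ on each of at most $k$ entries of this pool.
2. **Form test functions.** Let $\mathcal T_i$ consist of the functions $f(\mu_1,\dots,\mu_{i-1},\,\cdot\,,\mu_{i+1},\dots,\mu_m)$ on $\mathcal Z_i$ with all $\mu_j$ sparse.
3. **Run the unimodal certifiers.** Draw $T$ fresh seeds for certifier $i$. Using the same seeds for every $s\in\mathcal T_i$, let $\hat c_i(s)$ be the median of the $T$ outputs.
4. **Minimize.** Call a sparse $\mu_i$ *admissible* if $\mu_i(s)\ge\hat c_i(s)-3\delta$ for all $s\in\mathcal T_i$. Return the minimum of $f(\mu_1,\dots,\mu_m)-3m\delta$ over admissible tuples, or $0$ if there is none.

Each certifier thus rules out the sparse measures that do more damage than a real attack could. The remaining ones stand in for the attacks on the grid.

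**Consequence for the True Worst Case.** Take $\mathcal R_i=\mathcal Q_i$. Any non-adaptive methods that estimate the true unimodal worst cases then yield the true joint worst case $p_{\rm adv}$, including all cross-modal interactions. Conversely, a crossed estimator of $p_{\rm adv}$ with $\alpha\le1/8$, applied to functions of $z_i$ alone, is a unimodal certifier with $n_i$ queries. For a fixed number of modalities, the non-adaptive joint cost of each encoder therefore equals its unimodal cost, up to a constant factor in the error and a factor polynomial in $\Lambda/\xi$.

**Proposition 4.2 (Non-adaptivity is necessary).** *For every $b$ there are classes $\mathcal R_1,\mathcal R_2$ with the following properties. The first has an adaptive certifier with $\mathrm{poly}(b/\eta)$ queries for every error $\eta$. The second has a $(2^b,0)$-certifier. Yet any algorithm that estimates $V(f;\mathcal R)$ within $1/20$ with probability $7/8$ must use $\Omega(2^{b/2})$ distinct points of $\mathcal Z_1$.*

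An adaptive version of Theorem 4.1 would need only $\mathrm{poly}(b)$ such points. The proof is in Appendix A.2.

### 4.2 Crossed Neyman–Pearson Certificate

For NP curves there is a direct construction. A *convex band at level $a$* is a convex sequence $0=\ell_0\le\ell_1\le\dots\le\ell_N\le1$ such that the order statistics of $N$ independent uniform variables satisfy
$$\mathbb P\big(U_{(j)}\ge\ell_j\text{ for all }j\ge1\big)\ge1-a.$$
Choose such a band $\ell^i$, of length $N_i$ and level $\alpha/m$, for each modality. For $t\in[0,1]^{N_i}$ with entries sorted as $t_{[1]}\ge\dots\ge t_{[N_i]}$, define
$$W_i(t)=\sum_jw^i_j\,t_{[j]},\qquad w^i_j=\varphi_i(\ell^i_j)-\varphi_i(\ell^i_{j-1}).$$

Draw $Z_i^1,\dots,Z_i^{N_i}$ from $P_i$, all independently, and form the array $F_{j_1\dots j_m}=f(Z_1^{j_1},\dots,Z_m^{j_m})$. Apply $W_m$ along its last axis, then $W_{m-1}$ along the last remaining axis, and so on. The resulting number $\widehat C$ is the *crossed certificate*.

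**Theorem 4.3 (Crossed certificate).** *Let $\alpha,\eta\in(0,1)$, and let $f$ and the NP curves be arbitrary.*

*(a) For any sample sizes and convex bands, with probability at least $1-\alpha$,*
$$\widehat C\le V(f;\mathcal N)\le p_{\rm adv}.$$

*(b) Put $\theta=\eta/(4m)$ and $c=\theta^{-1}\log(m/\alpha)$, and take $N_i\ge c\,K_i(\theta)$. Then*
$$\ell^i_j=\Big(1-\frac c{N_i}-\frac{1-j/N_i}{1-\theta}\Big)_+\tag{1}$$
*is a convex band at level $\alpha/m$. With these bands, with probability at least $1-\alpha$,*
$$\widehat C\ge H(p_A)-\eta .$$

The proof is in Appendix A.3. The sample size $N_i$ does not depend on the budgets of the other modalities, and the benchmark $H(p_A)$ uses the exact clean probability.

The best bound that follows from the unimodal NP inequalities and independence is $V(f;\mathcal N)$. Theorem 4.1 attains it.

**Corollary 4.4 (Lossless composition of NP curves).** *We have $H(p_A)\le V(f;\mathcal N)\le p_{\rm adv}$. Write $\bar K_i=K_i(\eta/(16m))$. A crossed procedure of size*
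$$n_i=\bar K_i\cdot\mathrm{poly}\Big(m,\ 1/\eta,\ \log(1/\alpha),\ \textstyle\sum_j\log\bar K_j\Big)$$
*returns a value in $[V(f;\mathcal N)-\eta,\ V(f;\mathcal N)]$ with probability at least $1-\alpha$.*

The first inequality can be far from equality. With standard kernels, suppose that a binary $f$ ignores the text and that $p_A<1$. Then $V(f;\mathcal N)$ equals the image-only certificate for every $d$, while $H(p_A)\to0$ as $d$ grows.

### 4.3 Implementation of the Crossed Certificate

Computing $\widehat C$ takes one pass of sorting over the array. Three special cases are useful.

**Unanimous Grids.** The sequence $(0,\dots,0,(\alpha/m)^{1/N_i})$ is a convex band at level $\alpha/m$. With these bands, a grid consisting entirely of ones gives
$$\widehat C=\prod_i\varphi_i\big((\alpha/m)^{1/N_i}\big).\tag{2}$$
The joint certificate is then the product of the usual unimodal certificates.

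**Pooled Fusion.** Suppose that fusion is a recursion $q_i=h_i(q_{i-1},e_i(z_i))$ with at most $B$ states per step, and that $f=A_m(q_m)$. A thresholded sum of bounded integer scores is an example. The recursion
$$A_{i-1}(q)=W_i\Big(\big(A_i(h_i(q,e_i(Z_i^j)))\big)_{j\le N_i}\Big)$$
gives $\widehat C=A_0(q_0)$ in $O(B\sum_iN_i\log N_i)$ operations, so the grid is never formed. This is the backward recursion for nested risk measures (Ruszczyński, 2010).

**Cached Prefixes.** In a causal vision–language model that reads the image first, the denoiser, the vision tower and the image prefill form one encoder. Only the text continuation is repeated across the grid.

## 5 Optimality and Cost Comparisons

We return to the classifiers $f(z)=e(z_S)$ of Section 3, now with no restriction on how the certificate is obtained.

**Theorem 5.1 (Cost of a module).** *Consider standard kernels. Suppose an algorithm makes at most $n$ calls to $e$. Suppose that it certifies with probability at most $1/4$ whenever $p_{\rm adv}\le\tau$, and with probability at least $3/4$ when $e\equiv1$. Then*
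$$n\ge\big(\tfrac12-o(1)\big)K_S(1-\tau).$$

The proof is in Appendix A.4. Together with Propositions 3.1 and 3.2 and Theorem 4.3, it gives the following numbers of calls. Here $m,\tau,\alpha$ and $\eta<1-\tau$ are fixed, and each exponent $I$ is exact up to $O(1+\sqrt I)$.

| Module | Through a bound on $p_A$ | Crossed certificate | Lower bound for any method |
|---|---|---|---|
| Encoder $i$ | $e^{I_1+\dots+I_m}$ | $e^{I_i}$ | $e^{I_i}$ |
| Module reading $S$ | $e^{I_1+\dots+I_m}$ | $e^{I_S}$ | $e^{I_S}$ |

A single crossed sample therefore has the optimal exponent for all modules at once.

**Many Sensors.** Take $m$ Gaussian modalities with a fixed ratio $\rho=\epsilon/\sigma$, and fix $\eta$ and $\alpha$. As $\theta\to0$,
$$K_i(\theta)=1/\Phi(\Phi^{-1}(\theta)-\rho)=\theta^{-1-o(1)}.$$
Theorem 4.3 thus needs $m^{2+o(1)}$ calls per encoder. A bound on $p_A$ needs $e^{(1+o(1))m\rho^2/2}$ calls in the worst case. For pooled fusion with polynomially many states, the whole crossed computation is polynomial in $m$.

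**A Numerical Illustration.** Take the parameters $\alpha=0.01$, $\beta=0.25$ and $\tau=4.6\times10^{-5}$ of Delattre et al. (2026), with $10^4$ calls per encoder. We use their absorbing text kernel, for which $\varphi_1(u)=(u-1+\beta^d)_+$. The table gives the certified image radius $\epsilon/\sigma$ when all votes are unanimous. These are evaluations of formulas, and the crossed row uses $10^8$ fusion evaluations.

| Text budget $d$ | 1 | 3 | 5 |
|---|---|---|---|
| Hybrid certificate | 6.5 | 4.6 | 1.7 |
| Crossed certificate (2) | 6.8 | 6.0 | 4.5 |

## 6 Conclusion

Unimodal radii computed from a clean probability do not compose, but unimodal certification procedures do. Running them on a product grid gives a joint certificate in which each encoder pays essentially only for attacks on its own input. For token and Gaussian smoothing, the resulting exponents are optimal.

**Limitations.** A black-box module that reads every modality still pays the product, and Theorem 5.1 shows that this is unavoidable. The practical gain therefore depends on how much computation precedes fusion. The procedure of Theorem 4.1 enumerates $\exp(O(m^2\Lambda^2/\xi^2))$ sparse tuples, so it is efficient in encoder calls but not in running time. The tightness guarantees are additive, so a very small $\tau$ calls for a small error parameter, although Theorem 4.3(a) is valid at every sample size. We report no experiments on trained models.

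## A Appendix

### A.1 Proof of Theorem 4.1

We first fix the parameters and prove two lemmas. Put $M_i=8N_i$. For an absolute constant $c_0\ge2$, let $k=\lceil c_0\Lambda/\delta^2\rceil$ and let $T$ be the least odd integer with $T\ge c_0k\Lambda$. Split pool $i$ into $T$ batches of $kM_i$ points.

The number of sparse tuples, and hence the size of each $\mathcal T_i$, is at most $J=\prod_j(TkM_j+1)^k$. Since $m\log\Lambda\le m\log m+\Lambda$, we have $\sum_j\log(TkM_j+1)=O(\Lambda\log c_0)$. A large enough $c_0$ therefore gives
$$\frac3\delta\,e^{-k\delta^2/3}\prod_j(T+1)M_j\le\frac{\alpha}{4m},\qquad Je^{-T/8}\le\frac\alpha{4m}.\tag{3}$$

The pool and the $T$ runs together use $(8k+1)TN_i=O(N_i\Lambda^3/\delta^4)$ points of $\mathcal Z_i$. Every value used by the procedure is a weighted sum of values of $f$ on the product of these point sets. The procedure is therefore crossed and has the stated size.

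The first lemma shows that the existence of a certifier makes the relevant part of every attack dominated by the query law. Write $v_i(s)=\inf_{R\in\mathcal R_i}R(s)$.

**Lemma A.1 (Domination).** *For every $R\in\mathcal R_i$ there is a measure $\tilde R$ with $\tilde R\le R$ and $\tilde R\le M_i\bar P_i$ such that, for every measurable $s:\mathcal Z_i\to[0,1]$,*
$$\mathbb P\big(C_i(s)\le\tilde R(s)\big)\ge\tfrac34,\qquad \tilde R(s)\ge v_i(s)-\eta_i .$$

*Proof.* Let $A$ be the positive set in a Hahn decomposition of $R-M_i\bar P_i$, and let $\tilde R$ be the restriction of $R$ to $A^c$. Both dominations hold, and $M_i\bar P_i(A)\le R(A)\le1$.

The certifier queries a point of $A$ with probability at most $N_i\bar P_i(A)\le1/8$. If it does not, then $C_i(s)=C_i(s\mathbf 1_{A^c})$. With probability at least $7/8$, the latter is at most $R(s\mathbf 1_{A^c})=\tilde R(s)$. This proves the first claim.

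The events $C_i(s)\le\tilde R(s)$ and $C_i(s)\ge v_i(s)-\eta_i$ have probabilities at least $3/4$ and $7/8$, so they intersect. This proves the second claim. ∎

Define the *envelope*
$$E_j=M_j\bar P_j+\frac1k\sum_{z\text{ in pool }j}\delta_z,$$
where $\delta_z$ is the point mass at $z$. It has mass $(T+1)M_j$. Call a sub-probability measure on $\mathcal Z_j$ *tame* if it is at most $E_j$. Sparse measures and the measures $\tilde R$ are tame.

A sparse $\nu$ on $\mathcal Z_i$ is a *copy* of $\tilde R$ if
$$|f(\nu,\rho_{-i})-f(\tilde R,\rho_{-i})|\le3\delta$$
for every tuple $\rho_{-i}=(\rho_j)_{j\ne i}$ of tame measures. Here the first argument occupies position $i$.

**Lemma A.2 (Sparse copies).** *Fix $\tilde R$ and all pools except pool $i$. A given batch of pool $i$ supports a copy of $\tilde R$ with probability at least $1-\alpha/(4m)$.*

*Proof.* Keep each point $z$ of the batch independently with probability $M_i^{-1}(d\tilde R/d\bar P_i)(z)$. Let $\nu$ put mass $1/k$ on each of the first $k$ kept points, or on all of them if there are fewer.

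Fix $s:\mathcal Z_i\to[0,1]$. The sum of $s$ over all kept points is a sum of independent $[0,1]$-valued variables with mean $k\tilde R(s)\le k$. By Bernstein's inequality, it deviates from its mean by more than $k\delta$ with probability at most $2e^{-k\delta^2/3}$. Likewise, more than $(1+\delta)k$ points are kept with probability at most $e^{-k\delta^2/3}$. Hence
$$\mathbb P\big(|\nu(s)-\tilde R(s)|>2\delta\big)\le3e^{-k\delta^2/3}.$$

Let $B$ be the set of $y\in\prod_{j\ne i}\mathcal Z_j$ for which this deviation occurs with $s=f(\cdot,y)$. By Fubini's theorem, Markov's inequality and (3), we have $(\bigotimes_{j\ne i}E_j)(B)\le\delta$ with probability at least $1-\alpha/(4m)$. On that event, every product of tame measures gives $B$ mass at most $\delta$. Integrating over $B^c$ and over $B$ bounds the error by $2\delta+\delta$. ∎

**Step 1: The Good Event.** Fix any $R_i^*\in\mathcal R_i$ for each $i$. Let $\tilde v_i(s)=\inf_{R\in\mathcal R_i}\tilde R(s)$, so that $\tilde v_i(s)\le v_i(s)$. For each $s$, choose $R_{i,s}\in\mathcal R_i$ with $\tilde R_{i,s}(s)\le\tilde v_i(s)+\delta$. The densities of the measures $\tilde R$ lie in the separable space $L^1(\bar P_i)$. The infimum and this choice can therefore be taken over a fixed countable family, which makes them measurable.

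For each $i$, consider four events.

- (E1) $\hat c_i(s)\le\tilde R_i^*(s)$ for all $s\in\mathcal T_i$.
- (E2) $\hat c_i(s)\ge\tilde v_i(s)-\eta_i$ for all $s\in\mathcal T_i$.
- (E3) Pool $i$ supports a copy of $\tilde R^*_i$.
- (E4) For every $s\in\mathcal T_i$, pool $i$ supports a copy of $\tilde R_{i,s}$.

Condition on the other pools, which fixes $\mathcal T_i$. For a given $s$, a single run satisfies the inequality in (E1) with probability at least $3/4$, and the same holds for (E2). By Hoeffding's inequality and a union bound, each of these two events fails with probability at most $Je^{-T/8}$.

Lemma A.2 bounds the failure probability of (E3) by $\alpha/(4m)$. Since the $T$ batches are independent, (E4) fails with probability at most $J4^{-T}$. By (3), all $4m$ events hold together with probability at least $1-\alpha$. Assume that they do.

**Step 2: Soundness.** Let $\nu_i^*$ be the copy from (E3). For $s\in\mathcal T_i$, (E1) gives
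$$\nu_i^*(s)\ge\tilde R_i^*(s)-3\delta\ge\hat c_i(s)-3\delta,$$
so $\nu^*_i$ is admissible. Replacing $\nu_i^*$ by $\tilde R_i^*$ one coordinate at a time gives
$$\widehat V\le f(\nu_1^*,\dots,\nu_m^*)-3m\delta\le f(\tilde R_1^*,\dots,\tilde R_m^*)\le f(R_1^*,\dots,R_m^*).$$

**Step 3: From Admissible Measures to Real Attacks.** Let $(\mu_1,\dots,\mu_m)$ be admissible. For $i=1,\dots,m$ in turn, define
$$s_i=f(\nu_1,\dots,\nu_{i-1},\,\cdot\,,\mu_{i+1},\dots,\mu_m),\qquad R_i=R_{i,s_i},$$
and let $\nu_i$ be a copy of $\tilde R_i$. Such a copy exists by (E4), because the earlier $\nu_j$ are sparse and so $s_i\in\mathcal T_i$. Admissibility, (E2) and the copy property give
$$\mu_i(s_i)\ge\hat c_i(s_i)-3\delta\ge\tilde R_i(s_i)-\eta_i-4\delta\ge\nu_i(s_i)-\eta_i-7\delta .$$
These inequalities telescope, since $\nu_i(s_i)=\mu_{i+1}(s_{i+1})$. Replacing each $\nu_i$ by $\tilde R_i$ then yields
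$$f(\mu_1,\dots,\mu_m)\ge f(\tilde R_1,\dots,\tilde R_m)-\sum_i\eta_i-10m\delta .$$
The second claim of Lemma A.1, applied one coordinate at a time, gives $f(\tilde R_1,\dots,\tilde R_m)\ge V(f;\mathcal R)-\sum_i\eta_i$.

**Step 4: Conclusion.** Since $13m\delta=\xi$, with probability at least $1-\alpha$ we have
$$V(f;\mathcal R)-2\sum_i\eta_i-\xi\le\widehat V\le f(R_1^*,\dots,R_m^*).$$
The procedure does not depend on the $R_i^*$. Choose them along a sequence for which the right side decreases to $V(f;\mathcal R)$. The displayed events then decrease to the event in the theorem. ∎

### A.2 Proof of Proposition 4.2

Let $G=\mathbb F_2^b$ and $\mathcal Z_1=\{0,1\}\times G$. Let $U$ be uniform on $G$, and for $a\ne0$ let $U_a$ be uniform on $\{z:a\cdot z=0\}$. Let $\mathcal D$ be the set of probability measures $\rho\le2U$, and let $\mathcal D_a\subseteq\mathcal D$ consist of those invariant under translation by $a$.

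Each member of $\mathcal R_1$ puts mass $1/2$ on each copy of $G$. Its two conditional laws are either $(U,\rho)$ with $\rho\in\mathcal D$, or $(U_a,\rho)$ with $a\ne0$ and $\rho\in\mathcal D_a$. The class $\mathcal R_2$ consists of the point masses on $G\setminus\{0\}$, and it is certified by reading every point.

**Step 1: An Adaptive Certifier.** Write $s=(s_0,s_1)$. We have $U_a(s_0)=U(s_0)+\hat s_0(a)$, where $\hat s_0$ is the Fourier transform. Since $\mathcal D_a\subseteq\mathcal D$, discarding all $a$ with $|\hat s_0(a)|<\eta$ changes the infimum by at most $\eta/2$. With high probability, $\mathrm{poly}(b/\eta)$ queries produce a list of $O(\eta^{-2})$ elements containing all the other $a$ (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993).

The minimum of $\rho(s_1)$ over $\mathcal D$ is the mean of the lower half of the distribution of $s_1(z)$, for $z\sim U$. The minimum over $\mathcal D_a$ is the same quantity for $(s_1(z)+s_1(z+a))/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, these quantities and the means $U(s_0)$ and $U_a(s_0)$ can be estimated for the whole list from $\mathrm{poly}(1/\eta)$ samples. Taking the minimum, subtracting the error bound and rescaling $\eta$ gives the certifier.

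**Step 2: A Hard Joint Instance.** For $t:G\to\{0,1\}$, set $f((0,z),y)=y\cdot z\in\{0,1\}$ and $f((1,z),y)=t(z)$. The first copy of $G$ contributes $1/4$ unless its law is $U_y$, in which case it contributes $0$.

If $t$ is uniformly random, then with high probability, for every $y\ne0$, only a fraction $1/4+o(1)$ of the points satisfy $t(z)=t(z+y)=0$. Hence $V\ge1/8-o(1)$. If $t$ is random subject to having a uniformly random period $a\ne0$, then $V=o(1)$ with high probability.

As in Simon's problem (Simon, 1997), the two cases can be coupled to give identical answers until two queried points differ by $a$. With $n$ points this has probability $O(n^2/2^b)$. Distinguishing the cases therefore requires $n=\Omega(2^{b/2})$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

We drop the modality index in the two lemmas. For $s:\mathcal Z\to[0,1]$, put
$$\Gamma(s)=\int_0^1\varphi\big(P(s>y)\big)\,dy .$$
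Summation by parts gives
$$W(t)=\int_0^1\varphi\big(\ell_{\#\{j:\,t_j>y\}}\big)\,dy.\tag{4}$$
The first lemma is essentially the argument of Anderson (1969) and Kumar et al. (2020).

**Lemma A.3 (One modality).** *We have $\inf_{R\in\mathcal N}R(s)=\Gamma(s)$. For a band at level $a$, the inequality $W(s(Z^1),\dots,s(Z^N))\le\Gamma(s)$ holds with probability at least $1-a$.*

*Proof.* The layer-cake formula gives $R(s)\ge\Gamma(s)$ for $R\in\mathcal N$. Let $q(u)=\inf\{y\ge0:P(s>y)\le u\}$, so that $q(u)>y$ exactly when $u<P(s>y)$. Couple $Z\sim P$ with a uniform $U$ so that $s(Z)=q(U)$. The measure $R(A)=\mathbb E[\varphi'(U)\mathbf 1\{Z\in A\}]$ belongs to $\mathcal N$, because $\varphi'$ is nondecreasing. It satisfies $R(s)=\Gamma(s)$.

Now couple each $Z^j$ with an independent uniform $U_j$ in this way. The count $r$ in (4) is the number of $U_j$ below $P(s>y)$. On the band event, either $r=0$ or $\ell_r\le U_{(r)}<P(s>y)$. Integrating over $y$ proves the second claim. ∎

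Linear bands are classical (Dempster, 1959). We prove the bound that we need.

**Lemma A.4 (Linear band).** *The sequence (1) is a convex band at level $e^{-\theta c}$.*

*Proof.* The sequence is the positive part of an increasing affine function, and $\ell_0=0$. Put $\lambda=1-\theta$, and let $X(t)$ count the variables $1-U_j$ that are at most $t$. The process
$$Y_t=\lambda^{X(t)}\Big(\frac{1-\lambda t}{1-t}\Big)^{N-X(t)},\qquad0\le t<1,$$
is a product of $N$ independent mean-one martingales. Indeed, a factor that has not jumped by time $t$ has conditional expectation
$$\frac{\lambda(t'-t)+1-\lambda t'}{1-t}=\frac{1-\lambda t}{1-t}$$
at a later time $t'$, and a factor that has jumped is constant.

Suppose $U_{(j)}<\ell_j$. Put $r=N-j$ and $t=(c+r/\lambda)/N$. Then $t<1$ and $X(t)\le r\le\lambda Nt$. Using $\log x\ge1-1/x$ on both factors, we get
$$\log Y_t\ \ge\ -\frac{r\theta}{\lambda}+(N-r)\frac{\theta t}{1-\lambda t}\ \ge\ -\frac{r\theta}\lambda+N\theta t\ =\ \theta c .$$
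The maximal inequality for nonnegative martingales completes the proof. ∎

**Step 1: The Certificate Is a Minimum of Linear Forms.** The sequence $\varphi_i(\ell^i_j)$ is convex and nondecreasing in $j$. So the weights $w^i_j$ are nonnegative and nondecreasing, and their sum is at most $1$. By the rearrangement inequality, $W_i(t)=\min_\pi\sum_jw^i_{\pi(j)}t_j$. Hence
$$\widehat C=\min_\Omega\langle\Omega,F\rangle,\qquad\Omega_{j_1\dots j_m}=\prod_iw^i_{\pi_{j_1\dots j_{i-1}}(j_i)},\tag{5}$$
where one permutation is chosen for each prefix $(j_1,\dots,j_{i-1})$.

**Step 2: Soundness.** Fix $R_i\in\mathcal N_i$ for each $i$. For $i=1,\dots,m$ in turn, put
$$s_i=f(\omega_1,\dots,\omega_{i-1},\,\cdot\,,R_{i+1},\dots,R_m).$$
Let $\omega_i$ place the weights $w^i$ on the sample points of modality $i$ in an order that minimizes $\omega_i(s_i)$, breaking ties by index.

The function $s_i$ depends only on the samples of earlier modalities. Conditionally on those, Lemma A.3 gives $\omega_i(s_i)\le R_i(s_i)$ with probability at least $1-\alpha/m$. When all $m$ inequalities hold, (5) and telescoping give
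$$\widehat C\le f(\omega_1,\dots,\omega_m)\le f(R_1,\dots,R_m).$$
Letting the right side decrease to $V(f;\mathcal N)$ proves (a), since $\mathcal Q_i\subseteq\mathcal N_i$.

**Step 3: The Cost of the Band.** Take the bands (1), which have level $\alpha/m$ by Lemma A.4. Drop the index $i$, and put $\lambda=1-\theta$ and $G(x)=\varphi(1)-\varphi((1-x)_+)$. This function is concave and nondecreasing on $[0,\infty)$, with $G(0)=0$ and $G\le1$. The assumption on $N$ gives $G(c/N)\le\theta$.

With $x=1-j/N$, subadditivity and $G(x)\ge\lambda G(x/\lambda)$ yield
$$\varphi(j/N)-\varphi(\ell_j)=G\Big(\frac x\lambda+\frac cN\Big)-G(x)\le2\theta.\tag{6}$$
Concavity also bounds the largest weight:
$$w_N=G\Big(\frac cN+\frac1{\lambda N}\Big)-G\Big(\frac cN\Big)\le\frac{G(c/N)}{\lambda c}\le\frac{2\theta^2}{\log(1/\alpha)}.\tag{7}$$

**Step 4: The Expected Certificate.** Define $W_i^\circ$ and $C^\circ$ like $W_i$ and $\widehat C$, with $\ell^i_j$ replaced by $j/N_i$. By (4) and (6), $W_i\ge W_i^\circ-2\theta$. These maps are monotone and $1$-Lipschitz in the supremum norm, so $\widehat C\ge C^\circ-2m\theta$.

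Partition $[0,1]^m$ into $N_1\times\dots\times N_m$ equal cells. The ranks used to compute $C^\circ$ assign the entries of $F$ bijectively to these cells. The resulting step function $g$ satisfies $C^\circ=\int g\,d\varphi_{[m]}$, and $\int g\,du$ is the average $\bar F$ of the array. Hence $C^\circ\ge H(\bar F)$. Since $\mathbb E\bar F=p_A$, Jensen's inequality gives
$$\mathbb E\,\widehat C\ge H(p_A)-2m\theta .$$

**Step 5: Concentration.** We use Theorem 6.7 of Boucheron et al. (2013). Let $Y$ be a function of independent variables, and let $Y_r$ be its infimum over the $r$th variable. If $\sum_r(Y-Y_r)^2\le\kappa$ almost surely, then $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/(2\kappa)}$.

Take $Y=-\widehat C$, and let $\Omega$ attain (5). Let $a_{ij}$ be the total weight that $\Omega$ gives to the slice $\{j_i=j\}$. Then $a_{ij}\le w^i_{N_i}$ and $\sum_ja_{ij}\le1$. Changing $Z_i^j$ alters only this slice, so it raises $\widehat C$ by at most $a_{ij}$. By (7),
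$$\sum_{i,j}a_{ij}^2\le\sum_iw^i_{N_i}\le\frac{2m\theta^2}{\log(1/\alpha)}.$$
Thus $\widehat C\ge\mathbb E\,\widehat C-2\theta\sqrt m$ with probability at least $1-\alpha$. Since $2m\theta+2\theta\sqrt m\le\eta$, part (b) follows. ∎

**Proof of Corollary 4.4.** For $\alpha<1/2$, the events in parts (a) and (b) intersect. Letting $\eta\to0$ gives $H(p_A)\le V(f;\mathcal N)$.

Now apply the construction to modality $i$ alone and to a function $s$, with error $\eta'$ and $\alpha=1/16$. Jensen's inequality inside the integral (4) gives $\mathbb E\,C^\circ\ge\Gamma(s)$. Steps 2 to 5, with this bound in Step 4, show that $\Gamma(s)-\eta'\le\widehat C\le\Gamma(s)$ with probability at least $7/8$. By Lemma A.3, this is a certifier for $\mathcal N_i$ with error $\eta'$ and $O(K_i(\eta'/4)/\eta')$ queries. Apply Theorem 4.1 with $\eta_i=\eta'=\eta/(4m)$ and $\xi=\eta/2$. ∎

### A.4 Proofs of Propositions 3.1 and 3.2 and Theorem 5.1

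**Proof of Proposition 3.1.** Let $P$ and $Q$ be the clean and maximally attacked laws on the modalities in $S$, and put $\gamma=dQ/dP$. By the NP lemma,
$$1/K_S(\eta)=\min\{P(g):\ 0\le g\le1,\ Q(g)\ge\eta\}.$$
Under $Q$, the variable $\log\gamma$ has mean $I_S$ and variance $O(I_S)$. By Chebyshev's inequality, there is $t=O(\sqrt{I_S})$ with $Q(|\log\gamma-I_S|>t)\le\min(\eta,1-\eta)/2$.

Every feasible $g$ then has $P(g)\ge e^{-I_S-t}\eta/2$. The indicator of $\{\log\gamma\ge I_S-t\}$ is feasible and has $P$-mean at most $e^{-I_S+t}$. ∎

The two lower bounds rest on the following construction.

**Lemma A.5 (Hidden attacks).** *For each standard kernel there are a random admissible attack, with noise law $Q$, and a random map $u:\mathcal Z\to[0,1]$ such that the following hold as the dimension grows.*

*(i) For every interval $A\subseteq(0,1]$, we have $\sup_z\mathbb P(u(z)\in A)\le|A|+o(1)$.*

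*(ii) For every such interval, $P(u\in A)\to|A|$ and $Q(u\in A)\to\int_A\varphi'$ in probability.*

*Proof.* *Image.* Let $x$ be the clean input and let $a$ be uniform on the unit sphere. Attack at $x+\epsilon a$, and put
$$u(z)=\Phi\Big(\sqrt D\,\frac{\langle a,z-x\rangle}{\|z-x\|}\Big),\qquad u(x)=0 .$$
For $z\ne x$, the law of the argument of $\Phi$ does not depend on $z$ and converges to $\mathcal N(0,1)$. This gives (i).

For fixed $a$, we have $\|Z-x\|/\sqrt D\to\sigma$ in probability under both $P$ and $Q$. The argument therefore converges in law to $\mathcal N(0,1)$ under $P$ and to $\mathcal N(\epsilon/\sigma,1)$ under $Q$. By rotation invariance these laws do not depend on $a$. This gives (ii).

*Text.* Choose $d$ distinct positions uniformly, and a uniform different token at each. Let $\gamma=dQ/dP$ for this attack. Attach an independent uniform variable $\zeta_z$ to every string $z$. Call $z$ *typical* if the fraction of positions where it differs from the clean text is within $L^{-1/3}$ of $\beta$. For typical $z$, set
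$$u(z)=P(\gamma<\gamma(z))+\zeta_z\,P(\gamma=\gamma(z)).$$
Set $u(z)=0$ otherwise.

The value $\gamma(z)$ depends only on whether $z$ shows the clean token, the attack token or another token at each attacked position. For a fixed typical $z$ and a random attack, this pattern converges in total variation, uniformly in $z$, to its law under clean noise. Hence $u(z)$ is asymptotically uniform, which gives (i).

Now fix the attack. Atypical strings have vanishing mass under $P$ and $Q$. Averaged over the $\zeta_z$, the law of $u$ therefore tends to the uniform law under $P$. Under $Q$ it tends to $\varphi'(u)\,du$, because $\varphi'$ is the clean quantile function of $\gamma$. Each of $P(u\in A)$ and $Q(u\in A)$ is a weighted sum of independent indicators. Its variance is at most the largest atom $(1-\beta)^L$, which tends to $0$. This gives (ii). ∎

**Step 1: Planting a Failure Region.** Apply Lemma A.5 independently to the modalities in $S$. For a finite disjoint union of boxes $B\subseteq(0,1]^S$, define the random module
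$$e_B(z_S)=\mathbf 1\{(u_i(z_i))_{i\in S}\notin B\}.$$
By (ii), its clean value tends in probability to $1-|B|$. Its value under the planted attack tends in probability to $1-\int_Bd\varphi_S$.

Run an algorithm on $e\equiv1$ and on $e_B$ with the same internal randomness. The queries of the first run are independent of the planting, and the runs agree unless one of those queries is a zero of $e_B$. By (i),
$$\mathbb P(\text{the outputs differ})\le n\big(|B|+o(1)\big).\tag{8}$$

**Step 2: Proof of Theorem 5.1.** Put $b=1/K_S(1-\tau)$, so that $H_S(1-b)=\tau$. Fix $b<b''<b'<1$. Since $H_S(1-b'')<\tau$ and Lebesgue measure has no atoms, some set of volume $b''$ has $d\varphi_S$-mass greater than $1-\tau$. The measure $d\varphi_S$ is absolutely continuous. We may therefore approximate this set by a finite union of boxes $B$ with $|B|<b'$ and $\int_Bd\varphi_S>1-\tau$.

Then $e_B$ has $p_{\rm adv}\le\tau$ with probability $1-o(1)$, so it is certified with probability at most $1/4+o(1)$. Comparing with $e\equiv1$ through (8) gives $n(b'+o(1))\ge1/2-o(1)$. Let $b'\downarrow b$. ∎

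**Step 3: Proof of Proposition 3.2.** Put $b=1/K_{[m]}(1-\tau)$, so that $H(\hat p)>\tau$ means $\hat p>1-b$. Fix $b<b'<1$, and take a box $B\subseteq(0,1]^S$ with $b<|B|<b'$.

Then $e_B$ has $p_A<1-b$ with probability $1-o(1)$. The event $\hat p>1-b$ therefore has probability at most $1/4+o(1)$ on $e_B$, and at least $3/4$ on $e\equiv1$. Again (8) gives $n(b'+o(1))\ge1/2-o(1)$. Let $b'\downarrow b$. ∎
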